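# Robust Shortest Path and 0–1 Problems with Two Multiplicative Cost Coefficients and Fractional Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every cost is the product of two uncertain factors with integer budgets $\Gamma_u$ and $\Gamma_v$, Kwon, Lee and Berglund reduce the robust shortest path problem on $m$ arcs to $O(m^2)$ nominal problems. We ask what becomes of this reduction when the budgets are not integers. For a 0–1 feasible set accessed only through a nominal solver, we determine the worst-case number of nominal problems for every pair of fractional parts. It is $\Theta(m^2)$ if both budgets are integers, and $\Theta(m^3)$ if exactly one is. It is $\Theta(m^4)$ if neither is an integer but $\Gamma_u+\Gamma_v$ is. In every other case it is exponential, and for rational fractional parts robust matroid intersection is then NP-hard. For shortest paths, a method that uses the network runs in polynomial time, of high degree, for all rational budgets.

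**Keywords:** robust shortest path; budgeted uncertainty; fractional budgets; oracle complexity

## 1 Introduction

Let $\mathcal A$ be a set of $m$ arcs, and let $\Omega$ be a nonempty family of subsets of $\mathcal A$. The leading example is the family of origin–destination paths in a directed graph, and we speak of arcs in the general case too. We study the problem

$$\min_{X\in\Omega}R(X),\qquad R(X)=\max_{u\in U,\,v\in V}\ \sum_{e\in X}(p_e+q_eu_e)(c_e+d_ev_e), \tag{1}$$

where all data are nonnegative and

$$U=\Big\{u\in[0,1]^{\mathcal A}:\sum_e u_e\le\Gamma_u\Big\},\qquad V=\Big\{v\in[0,1]^{\mathcal A}:\sum_e v_e\le\Gamma_v\Big\}.$$

A *nominal problem* asks for a member of $\Omega$ of least total cost under given arc costs.

Kwon, Lee and Berglund [11] introduced (1) for hazardous materials routing, where the factors are the probability and the consequence of an accident. They assume integer budgets and solve (1) with $O(m^2)$ nominal problems. Their argument applies to every $\Omega$.

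With one uncertain factor, integrality of the budget is immaterial. Bertsimas and Sim [4] allow real budgets, and their probability bounds usually prescribe fractional ones. The duality behind their reduction to $m+1$ nominal problems [3] holds for real budgets. Polynomial reductions also exist for a fixed number of knapsack constraints [13] or local budgets [9]. In all these models the cost is linear in the uncertain parameters. See [8] for a survey of robust shortest paths.

With two factors, integrality matters. Consider two parallel arcs with costs $uv$ and $1/3$, and let $\Gamma_u=\Gamma_v=1/2$. The first arc has worst-case cost $1/4$ and is optimal. The linearization in [11] replaces $uv$ by $\min(u,v)$, so it evaluates this arc at $1/2$ and selects the other one.

We ask whether any reduction to nominal problems works for fractional budgets. We know of no earlier study of this question. Write

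$$\Gamma=(\Gamma_u,\Gamma_v)=(g+\alpha,\ h+\beta),\qquad g,h\in\mathbb Z_{\ge0},\quad \alpha,\beta\in[0,1).$$

A *black-box algorithm* knows $p,q,c,d$ and $\Gamma$. It learns about $\Omega$ only by calling a nominal solver, adaptively and with arbitrary real costs.

**Theorem 1.** Fix $\alpha,\beta\in[0,1)$. In the worst case over $\Omega$, the data and the integer parts $g,h$, the number of calls needed by a black-box algorithm to solve (1) exactly is as follows.

| Case | Fractional parts | Nominal problems |
|---|---|---|
| (a) | $\alpha=\beta=0$ | $\Theta(m^2)$ |
| (b) | exactly one of $\alpha,\beta$ is zero | $\Theta(m^3)$ |
| (c) | $\alpha+\beta=1$ | $\Theta(m^4)$ |
| (d) | $\alpha,\beta>0$ and $\alpha+\beta\ne1$ | $2^{\Theta(m)}$ |

The upper bound in (a) is that of [11]. Thus the fractional parts admit a polynomial reduction exactly when one of $\Gamma_u$, $\Gamma_v$ and $\Gamma_u+\Gamma_v$ is an integer. For instance, $(0.3,0.7)$ admits one, and $(0.3,0.3)$ does not.

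In Section 2, we derive a dual bound on $R(X)$. In Section 3, we show that it is exact in cases (a)–(c) and obtain the upper bounds. Section 4 proves the lower bounds and NP-hardness. In Section 5, we show that shortest paths remain polynomially solvable in case (d) when the algorithm may use the network.

## 2 The Robust Problem with Fractional Budgets

Let $f_e(u,v)=(p_e+q_eu)(c_e+d_ev)$. A budget of $m+1$ or more can be reduced by an integer into $[m,m+1)$ without changing the problem. We can then add $m+1$ arcs of cost zero to every solution. In a network, they are placed in series before the origin. Hence, in Sections 2, 3 and 5, we assume that every solution has more than $\max(\Gamma_u,\Gamma_v)$ arcs.

The *state* of arc $e$ is $y_e=(u_e,v_e)$. The binary states are written $00,10,01,11$. A *pattern* on $X$ assigns states to the arcs of $X$ so that all coordinates are binary, with two exceptions:

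- if $\alpha>0$, exactly one arc, the *$\alpha$-host*, has $u_e=\alpha$;
- if $\beta>0$, exactly one arc, the *$\beta$-host*, has $v_e=\beta$.

If the hosts coincide, we call that arc a *joint host*. The *total* of a pattern is $t(y)=\sum_{e\in X}y_e$. It lies in $(\alpha,\beta)+\mathbb Z^2$ and need not equal $\Gamma$.

For dual variables $\theta\in\mathbb R^2$, define

$$L_e(\theta)=\max_{s\in\{0,1\}^2}\big(f_e(s)-\theta\cdot s\big),\qquad r_e(z)=L_e(\theta)-f_e(z)+\theta\cdot z .$$

The *reduced cost* $r_e$ is bilinear and nonnegative on $[0,1]^2$. A binary state at which it vanishes is a *zero state*. Every arc has one. Let $r(y)=\sum_{e\in X}r_e(y_e)$, and let $\delta_X(\theta)$ be the minimum of $r(y)$ over all patterns, whatever their totals.

**Lemma 1.** For every $\theta$,

$$R(X)=\theta\cdot\Gamma+\sum_{e\in X}L_e(\theta)-\min_{y:\,t(y)=\Gamma}r(y), \tag{2}$$

where $y$ ranges over patterns. Consequently,

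$$R(X)\le D_X(\theta):=\theta\cdot\Gamma+\sum_{e\in X}L_e(\theta)-\delta_X(\theta). \tag{3}$$

*Proof.* The costs are nondecreasing in $u$ and $v$, so we may require both budgets to be spent entirely on $X$. The objective is affine in each of $u$ and $v$ separately, so its maximum is attained at a pair of extreme points. These pairs are the patterns with total $\Gamma$. Substituting the definition of $r_e$ gives (2), and dropping the condition on the total gives (3). □

To compute $\delta_X$, put

$$A_e=\min\{r_e(\alpha,0),r_e(\alpha,1)\},\quad B_e=\min\{r_e(0,\beta),r_e(1,\beta)\},\quad J_e=r_e(\alpha,\beta).$$

Then $\delta_X=0$ if $\alpha=\beta=0$, and $\delta_X=\min_{e\in X}A_e$ if $\alpha>0=\beta$. If $\alpha,\beta>0$, then

$$\delta_X=\min\Big\{\min_{e\in X}J_e,\ \min_{e,i\in X,\ e\ne i}(A_e+B_i)\Big\}. \tag{4}$$

## 3 An Extended Dual Variable Enumeration

Call a pattern *tight* if $r(y)=\delta_X(\theta)$, and let $T(\theta)$ be the set of totals of tight patterns. We say that $T(\theta)$ is *hole-free* if it contains every point of $(\alpha,\beta)+\mathbb Z^2$ in its convex hull.

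We will prove this property in cases (a)–(c) and deduce that (3) is exact. The passage from hole-free sets to exact prices is familiar from markets with indivisible goods [1, 6]. The work here lies in the treatment of the hosts.

### 3.1 Exactness of the Dual Bound

In Lemmas 2–5, $X$ is any nonempty finite set, and each $f_e$ is any bilinear function with a positive coefficient of $uv$. For incomparable states $z,z'$ we then have

$$r_e(z\wedge z')+r_e(z\vee z')<r_e(z)+r_e(z'), \tag{5}$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. In particular, $10$ and $01$ are never both zero states. In a tight pattern, every arc other than the hosts is in a zero state.

A *base* $s$ selects a zero state $s_e$ for each arc. An *$s$-pattern* is a pattern that agrees with $s$ outside its hosts. The *shift* of a host is $\lfloor y_e\rfloor-s_e$, and the shift of an $s$-pattern is the sum over its hosts. The total of an $s$-pattern is $\sum_es_e+(\alpha,\beta)$ plus its shift. A joint host has shift $-s_e$.

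**Table 1:** States of a host that is not joint, each followed by its shift.

| $s_e$ | $\alpha$-host | $\beta$-host |
|---|---|---|
| $00$ | $(\alpha,0)$: $(0,0)$; or $(\alpha,1)$: $(0,1)$ | $(0,\beta)$: $(0,0)$; or $(1,\beta)$: $(1,0)$ |
| $11$ | $(\alpha,0)$: $(-1,-1)$; or $(\alpha,1)$: $(-1,0)$ | $(0,\beta)$: $(-1,-1)$; or $(1,\beta)$: $(0,-1)$ |
| $10$ | $(\alpha,0)$: $(-1,0)$ | $(1,\beta)$: $(0,0)$ |
| $01$ | $(\alpha,1)$: $(0,0)$ | $(0,\beta)$: $(0,-1)$ |

**Lemma 2.** Let $y$ be tight.

1. For every base $s$, a host that is not joint is in a state listed in Table 1.
2. Let $\alpha>0$. Suppose that an arc $a$, not a host, is in state $(0,\nu)$ or $(1,\nu)$, and that both are zero states. Exchanging the $u$-coordinates of $a$ and the $\alpha$-host gives a tight pattern with the same total. The symmetric statement holds for $v$ and $\beta$.

*Proof.* Each omitted state $z$ is incomparable with $s_e$. One of $z\wedge s_e$ and $z\vee s_e$ is the state listed in its place. By (5), that state has smaller reduced cost than $z$. This proves part 1.

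For part 2, put $a$ in state $(\alpha,\nu)$, which has reduced cost zero. Set the $u$-coordinate of the old host to $0$ or to $1$, obtaining patterns $y^0$ and $y^1$. By bilinearity,
$$(1-\alpha)r(y^0)+\alpha r(y^1)=r(y),$$
so both are tight. One of them is the stated exchange. □

We say that a subset of an arithmetic progression has *no gaps* if it consists of consecutive terms.

**Lemma 3.** Let $\ell(u,v)$ be either $u$ or $u-v$. Suppose that for every $\theta$:

(i) the set $\ell(T(\theta))$ has no gaps;

(ii) on each line where $\ell$ is constant, $T(\theta)$ has no gaps.

Then every $T(\theta)$ is hole-free.

*Proof.* Let $t\in(\alpha,\beta)+\mathbb Z^2$ lie in $\operatorname{conv}T(\theta)$. The line $\ell=\ell(t)$ meets this hull in a segment, possibly a point. Each endpoint is a vertex of the hull or lies on an edge along which $\ell$ varies. We regard a one-dimensional hull as its own edge.

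The points of $T(\theta)$ on an edge form $T(\theta')$ for some $\theta'$ near $\theta$. By (i) at $\theta'$, the endpoint on that edge belongs to $T(\theta)$. So both endpoints belong to $T(\theta)$, and (ii) gives $t\in T(\theta)$. □

When comparing tight patterns $y$ and $y'$, we call an arc *free* if it is a host in neither. By (5), its *difference* $y'_e-y_e$ is $0$, $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$.

**Lemma 4.** If $\alpha\beta=0$, then every $T(\theta)$ is hole-free.

*Proof.* By symmetry, let $\beta=0$. We apply Lemma 3 with $\ell=u$.

*Condition (i).* Fix a base $s$. Any tight pattern can be turned into a tight $s$-pattern by resetting its non-host arcs one at a time. Each step changes $\ell$ by at most one. The shift of an $s$-pattern has first coordinate $0$ or $-1$. Hence there are no gaps.

*Condition (ii).* Let $y,y'$ be tight, with $t(y')-t(y)=(0,j)$ and $j\ge1$. We show that $t(y)+(0,1)\in T(\theta)$.

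If $\alpha>0$ and a free arc has difference $\pm(1,0)$, apply Lemma 2 to both patterns. They then have the same host in the same state.

Regard each free arc as a block, and the hosts of $y$ and $y'$ together as one more block. Copying any collection of blocks from $y'$ into $y$ gives a tight pattern.

If the two hosts are different arcs, each is in a zero state in the other pattern. Taking these as base states, Table 1 shows that the summed difference of the host block belongs to
$$\{0,\ \pm(0,1),\ \pm(1,0),\ \pm(1,1),\ \pm(1,2)\}.$$
This also holds if they are the same arc.

Pair each block whose difference has first coordinate $1$ with a block whose difference has first coordinate $-1$. Every pair and every remaining block has a difference $(0,i)$. We could have $i\ge2$ only by pairing the host block $(1,2)$ with a free arc $(-1,0)$, and the preliminary step excludes this. The values $i$ sum to $j\ge1$, so one of them equals $1$. Copy the corresponding block or pair. □

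**Lemma 5.** If $\alpha+\beta=1$, then every $T(\theta)$ is hole-free.

*Proof.* We apply Lemma 3 with $\ell=u-v$. Write $\delta=\delta_X(\theta)$, and call the value of $\ell$ on a shift its *level*. In Table 1, an $\alpha$-host has level $-1$ or $0$, and a $\beta$-host has level $0$ or $1$. Including joint hosts, every tight $s$-pattern has level $-1$, $0$ or $1$.

*Condition (i).* Fix a base $s$. Resetting a non-host arc changes $\ell$ by at most one. It therefore suffices to show that if tight $s$-patterns of levels $-1$ and $1$ exist, so does one of level $0$.

A pattern of level $-1$ with distinct hosts supplies an $\alpha$-entry of Table 1 of level $-1$ and a $\beta$-entry of level $0$. If its host $e$ is joint, then $s_e=10$, and (5) gives
$$r_e(\alpha,0)+r_e(1,\beta)\le r_e(\alpha,\beta).$$
So in either case we obtain two such entries, of combined reduced cost at most $\delta$. Symmetrically, the pattern of level $1$ supplies an $\alpha$-entry of level $0$ and a $\beta$-entry of level $1$.

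Regroup the four entries into two $\alpha$–$\beta$ pairs, with levels $(-1,1)$ and $(0,0)$. One pair costs at most $\delta$. If it uses two arcs, it defines a tight $s$-pattern of level $0$.

Suppose it uses a single arc $e$. By Table 1, $s_e\in\{00,11\}$, and the two states are $(\alpha,1),(1,\beta)$ or $(\alpha,0),(0,\beta)$. By (5), $r_e(\alpha,\beta)$ is at most the sum of their reduced costs. Making $e$ a joint host gives a tight $s$-pattern of level $0$.

*Condition (ii) for $s$-patterns.* We next show that the shifts of tight $s$-patterns of each level have no gaps. The assumption $\alpha+\beta=1$ enters only here, through the identities

$$\begin{aligned}r_e(\alpha,1)-r_e(0,\beta)&=\alpha\,\big(r_e(11)-r_e(00)\big),\\ r_e(1,\beta)-r_e(\alpha,0)&=\beta\,\big(r_e(11)-r_e(00)\big).\end{aligned} \tag{6}$$

The right-hand sides are nonnegative if $s_e=00$, and nonpositive if $s_e=11$.

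**Case 1: level 0.** The possible shifts are $(1,1)$, $(0,0)$, $(-1,-1)$ and $(-2,-2)$.

Shift $(1,1)$ arises only from two hosts with base state $00$, in states $(\alpha,1)$ and $(1,\beta)$. Change these states to $(0,\beta)$ and $(\alpha,0)$, respectively. By (6), the result is tight, and its shift is $(0,0)$.

Shift $(-2,-2)$ arises only from two hosts with base state $11$, in states $(0,\beta)$ and $(\alpha,0)$. The reverse change gives a tight pattern with shift $(-1,-1)$. Hence there are no gaps.

**Case 2: level $-1$.** The possible shifts are $(0,1)$, $(-1,0)$ and $(-2,-1)$. Suppose that the first and the last occur.

- In the first pattern, the $\alpha$-host $e$ has $s_e=00$ and state $(\alpha,1)$. The $\beta$-host $i$ has shift $(0,0)$, so $s_i\ne11$.
- In the last pattern, the $\beta$-host $i'$ has $s_{i'}=11$ and state $(0,\beta)$. The $\alpha$-host $e'$ has shift $(-1,0)$, so $s_{e'}\ne00$.

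Thus $e\ne e'$ and $i\ne i'$. Form one $s$-pattern from $e'$ in its state in the last pattern and $e$ in state $(0,\beta)$. Form another from $i$ in its state in the first pattern and $i'$ in state $(\alpha,1)$. Both have shift $(-1,0)$. By (6), their reduced costs sum to at most $2\delta$, so both are tight.

**Case 3: level 1.** This is Case 2 with the two factors exchanged.

*Condition (ii) in general.* Let $y,y'$ be tight, with $t(y')-t(y)=(j,j)$ and $j\ge1$. We show that $t(y)+(1,1)\in T(\theta)$.

Suppose that a free arc $a$ has difference $\pm(1,0)$. By Lemma 2, we may make $a$ the $\alpha$-host of both patterns, in the same state and at reduced cost zero. The restrictions to $X\setminus\{a\}$ are then tight for the fractional parts $(0,\beta)$. Lemma 4 supplies the intermediate total, and we put $a$ back. A difference $\pm(0,1)$ is handled symmetrically.

If a free arc has difference $(1,1)$, copy its state from $y'$ into $y$.

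In the remaining case, every free arc has difference $0$ or $(-1,-1)$. Copy the states of the free arcs from $y$ into $y'$. This keeps $y'$ tight and can only increase $j$. Let $s_e$ be the binary state that $e$ has in $y$ or $y'$, or any zero state if $e$ is a host in both. Now $y$ and $y'$ are tight $s$-patterns of the same level, and Cases 1–3 apply. □

We return to the data of problem (1).

**Theorem 2.** In cases (a)–(c), $R(X)=\min_\theta D_X(\theta)$ for every $X\in\Omega$.

*Proof.* The definitions give

$$D_X(\theta)=\max_y\Big\{\sum_{e\in X}f_e(y_e)+\theta\cdot(\Gamma-t(y))\Big\},$$

where $y$ ranges over all patterns. This function is convex, piecewise linear and bounded below, so it has a minimizer $\theta$. The optimality condition is $\Gamma\in\operatorname{conv}T(\theta)$.

If all coefficients of $uv$ are positive, Lemmas 4 and 5 give a tight pattern with total $\Gamma$. Then (2) and (3) agree.

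In general, add $\varepsilon uv$ to each $f_e$. This changes $R(X)$ and every value of $D_X$ by at most $\varepsilon|X|$. Let $\varepsilon\to0$. □

### 3.2 The Enumeration

The term $\delta_X(\theta)$ is not linear in $X$. We handle it by enumerating a lower bound $\delta$ and excluding the arcs that could violate it. A *certificate* specifies $\theta$, $\delta$ and a set of *admissible* arcs in one of the following ways.

1. If $\alpha=\beta=0$, the parameter is $\theta$. We set $\delta=0$, and all arcs are admissible.
2. If $\alpha>0=\beta$, the parameters are $(\theta,\delta)$. Arc $e$ is admissible if $A_e\ge\delta$. The case $\beta>0=\alpha$ is symmetric.
3. If $\alpha,\beta>0$, the parameters may be $(\theta,\delta_u,\delta_v)$, with $\delta=\delta_u+\delta_v$. Arc $e$ is admissible if $A_e\ge\delta_u$, $B_e\ge\delta_v$ and $J_e\ge\delta$.
4. If $\alpha,\beta>0$, we may instead choose an arc $a$ and parameters $(\theta,\delta)$ with $A_a+B_a\le\delta\le J_a$. Arc $a$ is admissible. Another arc $e$ is admissible if $A_e+B_a$, $A_a+B_e$ and $J_e$ are all at least $\delta$.

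**Theorem 3.** In cases (a), (b) and (c), problem (1) can be solved with $O(m^2)$, $O(m^3)$ and $O(m^4)$ nominal problems, respectively. Their costs are nonnegative. For rational input, the remaining work is polynomial.

*Proof.* If all arcs of $X$ are admissible, then $\delta_X(\theta)\ge\delta$. This is immediate for forms 1–3. For form 4, use (4) and observe that for $e,i\ne a$,
$$A_e+B_i\ge2\delta-A_a-B_a\ge\delta.$$
By Lemma 1, every such $X$ satisfies

$$R(X)\le\theta\cdot\Gamma-\delta+\sum_{e\in X}L_e(\theta). \tag{7}$$

Conversely, fix $X\in\Omega$. Take $\theta$ from Theorem 2 and let $\delta=\delta_X(\theta)$. We claim that some certificate with these values makes all arcs of $X$ admissible. Only case (c) needs an argument.

- If $\min_XA_e+\min_XB_e\ge\delta$, use form 3 with $\delta_u=\min_XA_e$.
- Otherwise, (4) shows that the two minima are attained at the same arc $a$. Use form 4 with this arc.

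This certificate gives equality in (7).

Now fix the form and, for form 4, the arc $a$. Admissibility of an arc is expressed by conjunctions and disjunctions of $O(1)$ weak affine inequalities in the parameters. So is the side condition of form 4. Consider the arrangement of the corresponding hyperplanes, the hyperplanes on which two terms in some $L_e$ are equal, and the coordinate hyperplanes. It has $O(m)$ hyperplanes and does not depend on $X$.

Take the face of the arrangement that contains the certificate just constructed. On its closure, all arcs of $X$ remain admissible, the side condition holds, and the right-hand side of (7) is affine. The closure is a pointed polyhedron, on which this affine function has minimum $R(X)$. Hence equality in (7) holds at a vertex.

The algorithm is therefore as follows.

**Step 1.** List the vertices of the arrangements that define certificates.

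**Step 2.** For each, solve the nominal problem with cost $L_e(\theta)\ge0$ on admissible arcs and cost $1+\sum_iL_i(\theta)$ on the others. Discard the answer if it uses an arc that is not admissible.

**Step 3.** Return the answer with the smallest right-hand side in (7).

By (7), each retained value bounds the robust cost of its answer from above. By the vertex argument applied to an optimal $X$, one value is at most the optimum. So the returned answer is optimal.

Forms 1, 2 and 3 have $O(m^2)$, $O(m^3)$ and $O(m^4)$ vertices. Form 4 has $O(m^3)$ vertices for each choice of $a$. □

## 4 Lower Bounds on the Number of Nominal Problems

Our instances consist of some arcs that belong to every solution, together with $n$ *switches*. Each switch selects one of two sets of arcs, and all these sets are disjoint. A setting $\xi\in\{0,1\}^n$ thus determines a solution $X(\xi)$. Two settings are *neighbors* if they differ in one switch.

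We hide one good solution from the nominal solver. This is a standard method for oracle lower bounds; see, for example, Lee, Onn and Weismantel [12].

**Lemma 6.** Let $M\subseteq\{0,1\}^n$ be nonempty, and let $M'$ be the set of all neighbors of its members. Suppose that $R(X(\xi))<R(X(\eta))$ for all $\xi\in M$ and $\eta\in M'$. Then a black-box algorithm needs at least $|M|-1$ calls in the worst case.

*Proof.* Let $\Omega$ correspond to $M'\cup\{\xi\}$ for an unknown $\xi\in M$. The algorithm must return $X(\xi)$.

For each cost vector, the solver returns a fixed cheapest member of $M'$, unless $\xi$ is strictly cheaper. In that event, $\xi$ is strictly cheaper than all its neighbors. Nominal cost is affine in the setting, so $\xi$ is then the unique minimizer on $\{0,1\}^n$. Each call therefore departs from the default answer for at most one $\xi\in M$.

Run an algorithm that makes at most $N$ calls with the default answers. At most $N$ choices of $\xi$ would alter this run, and its output is correct for at most one other choice. Hence $N+1\ge|M|$. □

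By averaging, a randomized algorithm with $N$ calls succeeds with probability at most $(N+1)/|M|$ for some $\xi$. So the bounds below also hold, up to a constant factor, for success probability $2/3$.

### 4.1 The Exponential Case

In case (d), the worst-case cost can fail to be concave when both budgets increase in unit steps.

**Lemma 7.** In case (d), there are three arcs whose worst-case total costs $W_j$ under the budgets $(j+\alpha,j+\beta)$ satisfy
$$2W_1<W_0+W_2.$$
The data can be taken rational if $\alpha$ and $\beta$ are rational.

*Proof.* First let $\alpha+\beta>1$. Write $\bar z=1-z$, so that $\alpha>\bar\beta$ and $\beta>\bar\alpha$. For large $K$ and small $\varepsilon\ge0$, define

$$\begin{aligned}\rho_1(u,v)&=\alpha\,\bar uv+K\,u\bar v+\varepsilon\,uv,\\ \rho_2(u,v)&=K\,\bar uv+\beta\,u\bar v+\varepsilon\,uv,\\ \rho_3(u,v)&=\tfrac{\alpha}{\beta}\,\bar uv+\tfrac{\beta}{\alpha}\,u\bar v+\varepsilon\,\bar u\bar v.\end{aligned}$$

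Let $G_j$ be the minimum of $\sum_e\rho_e(y_e)$ over patterns with total $(j+\alpha,j+\beta)$.

Set $\varepsilon=0$ for the moment. Apart from states that involve $K$, the costs of hosts are as follows.

- An $\alpha$-host that is not joint costs $\alpha\bar\alpha$ on arc 1, $\alpha\beta$ on arc 2, and $\beta$ or $\alpha\bar\alpha/\beta$ on arc 3. The unique cheapest choice is state $(\alpha,1)$ on arc 1.
- Symmetrically, the unique cheapest $\beta$-host that is not joint is arc 2 in state $(1,\beta)$, at cost $\beta\bar\beta$.
- A joint host on arc 3 costs $\delta:=\alpha\bar\alpha+\beta\bar\beta$.

Fix $K$ so large that every state involving it costs more than $\delta$. Then all patterns cost at least $\delta$. Equality holds exactly for

$$\big(s,\ s',\ (\alpha,\beta)\big)\quad\text{and}\quad\big((\alpha,1),\ (1,\beta),\ s\big),\qquad s,s'\in\{00,11\}.$$

Each of the three totals occurs in this list. For small $\varepsilon>0$, the minimizers therefore still come from the list. Evaluating the terms in $\varepsilon$ gives

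$$G_0=\delta+\varepsilon\bar\alpha\bar\beta,\qquad G_1=\delta+\varepsilon(1+\bar\alpha\bar\beta),\qquad G_2=\delta+\varepsilon(\alpha+\beta).$$

Hence $2G_1>G_0+G_2$.

If $\alpha+\beta<1$, carry out the construction for $(\bar\alpha,\bar\beta)$ and substitute $(\bar u,\bar v)$ for $(u,v)$. This exchanges $j$ with $2-j$ and preserves the coefficients of $uv$. The same inequality follows.

It remains to obtain products. For large $\Lambda$, the function $\Lambda(u+v)-\rho_e$ has the form $w+au+bv+kuv$, with $a,b\ge0$ and $k>0$. We have

$$w+au+bv+kuv=(b+ku)(a/k+v)+(w-ab/k). \tag{8}$$

Take the product in (8) as $f_e$. Then $W_j=\text{const}+2\Lambda j-G_j$, which proves the lemma. □

**Theorem 4.** In case (d), a black-box algorithm needs at least $\binom{n}{\lfloor n/2\rfloor}-1$ calls on some instance with $m=2n+3$ arcs, for every $n\ge2$. For fixed rational $\alpha,\beta$ in case (d), problem (1) is NP-hard when $\Omega$ is the set of common bases of two matroids with polynomial-time independence tests.

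*Proof.* Put the three arcs of Lemma 7 in every solution, and let $\lambda=(W_2-W_0)/2$. Each of $n$ switches selects either a *red* arc of cost $\Lambda uv$ or a *blue* arc of certain cost $\Lambda-\lambda$. Here $\Lambda\ge\lambda$ is a new constant, at least twice every partial derivative of the three cost functions on $[0,1]^2$. For $1\le k\le n-1$, set
$$\Gamma=(k+1+\alpha,\ k+1+\beta).$$

Consider a solution with $k+1-j$ red arcs, where $j\in\{0,1,2\}$. Raising a red arc from $(u,v)$ to $(1,1)$ gains
$$\Lambda(1-uv)\ge\tfrac{\Lambda}{2}\big((1-u)+(1-v)\big).$$
This covers the loss from withdrawing the required budget from the three arcs. So some worst case has all red arcs in state $11$, and

$$R=\text{const}+W_j-\lambda j.$$

The quantity $W_j-\lambda j$ equals $W_0$ for $j=0,2$. By Lemma 7, it is smaller for $j=1$. Lemma 6 applies to the settings with exactly $k$ red arcs, and $k=\lfloor n/2\rfloor$ gives the first claim.

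For the second claim, take an instance of Clique with $n$ vertices and target size $k$. Identify the vertices with the switches. Let $\Omega$ contain the settings with $k\pm1$ red arcs, and those with $k$ red arcs whose red switches form a clique. An optimal solution has $k$ red arcs if and only if a $k$-clique exists.

To express $\Omega$ by matroids, we use the following result of Bérczi et al. [2]. Let $H_i$ be subsets of a ground set of size at least $n$. Let $n_i$ be nonnegative integers with $|H_i\cap H_j|\le n_i+n_j-n$ for $i\ne j$. Then the sets $I$ with $|I|\le n$ and $|I\cap H_i|\le n_i$ for all $i$ are the independent sets of a matroid.

Apply this result to the $2n$ switch arcs, with these sets and bounds:

- the red arcs, with bound $k+1$;
- the blue arcs, with bound $n-k+1$;
- for each setting with $k$ red arcs that is not a clique, its $n$ switch arcs, with bound $n-1$.

A set of the third kind meets the first set in $k$ arcs, the second in $n-k$ arcs, and any other set of the third kind in at most $n-2$ arcs. The first two sets are disjoint. So the hypothesis holds. Independence can be tested in polynomial time, since a constraint of the third kind excludes only that set itself.

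The second matroid allows at most one arc from each switch. Add the three fixed arcs to both matroids as coloops. The common bases are exactly $\Omega$. □

The nominal problem here is weighted matroid intersection, which is polynomially solvable [7]. A related use of matroids to hide a common basis of prescribed parity appears in Hörsch et al. [10].

For any $\Omega$, one call with costs $\pm1$ tests whether a given set is feasible. Hence $2^m$ calls suffice, and case (d) of Theorem 1 follows.

### 4.2 A Three-Arc Example

A small instance of the effect in Lemma 7 is

$$f_1=(33+67u)\,v,\qquad f_2=u\,(33+67v),\qquad f_3=13(1+2u)(1+2v).$$

**Table 2:** Worst cases for $\alpha=\beta=2/3$.

| $\Gamma_u=\Gamma_v$ | Arc 1 | Arc 2 | Arc 3 | Cost |
|---|---|---|---|---|
| $2/3$ | $(0,0)$ | $(0,0)$ | $(2/3,2/3)$ | $637/9$ |
| $5/3$ | $(1,1)$ | $(0,0)$ | $(2/3,2/3)$ | $1537/9$ |
| $8/3$ | $(2/3,1)$ | $(1,2/3)$ | $(1,1)$ | $2451/9$ |

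The first unit added to both budgets raises the cost by $100$, and the second raises it by $914/9>100$. With budgets $1/2$, $3/2$ and $5/2$, the same arcs have worst-case costs $52$, $152$ and $252$. This sequence is concave, as Theorem 2 requires.

### 4.3 The Polynomial Cases

**Theorem 5.** In cases (a), (b) and (c), a black-box algorithm needs, in the worst case, at least a constant multiple of $m^2$, $m^3$ and $m^4$ calls, respectively.

*Proof.* We first allow arbitrary bilinear costs with nonnegative coefficient of $uv$, and we require the budgets to be spent exactly. We convert to the form (1) at the end. In case (b), assume $\alpha>0$.

Fix $N\ge1$, a constant $K>4N^2+3N$, and a sufficiently large $\Lambda$. For each *grade* $i\in\{0,\dots,N\}$, define six types of cost:

$$\begin{aligned}P_i&=(i-K)\frac{u}{\alpha}-\Lambda v,&\qquad P'_i&=(i-K)\frac{1-u}{1-\alpha}-\Lambda v,\\ Q_i&=(i-K)\frac{v}{\beta}-\Lambda u,& Q'_i&=(i-K)\frac{1-v}{1-\beta}-\Lambda u,\\ C_i&=i\,uv-\Lambda(u+v-2uv),& E_i&=i\,v-\Lambda u.\end{aligned}$$

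A *group* of a given type consists of $2N$ switches. When switch $j$ is on, it selects an arc of that type and of grade $\lceil j/2\rceil$. When it is off, it selects an arc of grade $0$ with an added constant $\kappa/2$. Let $i_P,i_C,\dots$ be the highest selected grades in the groups. We use the following instances.

| Case | Groups | $\Gamma$ | $\kappa$ | Worst-case cost without the added constants |
|---|---|---|---|---|
| (a) | $C,E$ | $(1,2)$ | $1$ | $i_C+i_E$ |
| (b) | $P,C,E$ | $(1+\alpha,2)$ | $1$ | $i_P+i_C+i_E-K$ |
| (c) | $P,Q,P',Q',C$ | $(2N+\alpha,2N+\beta)$ | $1/2$ | $\max(i_P+i_Q,\ i_{P'}+i_{Q'}+i_C)-2K$ |

To verify the last column, take a worst-case pattern. For large $\Lambda$, all terms containing $\Lambda$ vanish. Thus every $C$-arc is in state $00$ or $11$. An $\alpha$-host has type $P$ or $P'$, and a $\beta$-host has type $Q$ or $Q'$. Each host contributes its grade minus $K$.

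All other arcs of types $P,Q,P',Q'$ are in states $00,00,10,01$, respectively. Indeed, any other state would contribute at most $N-K$, while all $C$- and $E$-arcs together contribute at most $4N^2$.

In cases (a) and (b), the budgets now force exactly one $C$-arc into state $11$ and exactly one $E$-arc into state $01$. In case (c), they leave two possibilities:

- the hosts have types $P,Q$, and no $C$-arc is in state $11$;
- the hosts have types $P',Q'$, and exactly one $C$-arc is in state $11$.

Choosing the highest grades gives the last column. In all cases, it follows that

$$R\ \ge\ \text{const}+\kappa\sum_{\text{groups}}\Big(\text{highest grade}+\tfrac12\,\#\{\text{switches off}\}\Big). \tag{9}$$

Equality always holds in (a) and (b). In (c), it holds when $i_P+i_Q=i_{P'}+i_{Q'}+i_C$.

Let $M$ consist of the settings that give equality in (9) and in which the switches that are on form an initial segment of even length in each group. On $M$, every term of the sum in (9) equals $N$, so $R$ is constant.

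Turning one switch off leaves the highest grade unchanged, because the grades occur in pairs. Turning one switch on raises the highest grade by at least one. By (9), every neighbor therefore costs at least $\kappa/2\ge1/4$ more.

We have $|M|=(N+1)^2$ in (a) and $|M|=(N+1)^3$ in (b). In (c), choose any integers $i_{P'},i_{Q'},i_C\in[N/6,N/3]$ and $i_P\in[0,N/2]$. The equation then determines $i_Q\in[0,N]$. So $|M|$ is at least a constant multiple of $N^4$ for large $N$.

Finally, add $\varepsilon uv+\Lambda'(u+v)+\Lambda''$ to every cost, where $0<\varepsilon<1/(40N)$. Choose $\Lambda'$ and then $\Lambda''$ large. By (8), each cost becomes a product with nonnegative data plus a nonnegative constant. We represent it by two arcs that are selected together.

The costs are now nondecreasing, so some worst case spends both budgets entirely on the uncertain arcs. There are at most $10N$ switches. Each value of $R$ therefore changes by a common constant plus an amount in $[0,1/4)$. Lemma 6 applies with $m\le40N$. □

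Unused arcs can be added to reach any larger $m$. Theorems 3–5 thus complete the proof of Theorem 1.

## 5 An Arc Enumeration Approach for Shortest Paths

The hard instances of Theorem 4 require a solution with an exact number of red arcs. In a network, such counts can be tracked along a walk. We combine this with a proximity argument, in the spirit of sensitivity theorems for integer programs [5].

**Lemma 8.** Let $\alpha,\beta>0$, and fix $\theta$. Suppose that $s$ assigns a zero state to each arc of $X$, with $\sum_es_e=(g,h)$. Then the minimum in (2) is attained by a pattern that differs from $s$ on at most seven arcs.

*Proof.* Choose a minimizer $y$ that differs from $s$ in the fewest coordinates. Consider the nonzero differences $y_e-s_e$ on non-host arcs. Split each difference $\pm(1,-1)$ into its two unit vectors. We obtain a multiset of vectors from the cyclic list

$$(1,0),\ (1,1),\ (0,1),\ (-1,0),\ (-1,-1),\ (0,-1).$$

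Undoing any of these changes does not increase $r(y)$. For half of a split difference, this follows from $r_e(00)+r_e(11)\le r_e(10)+r_e(01)$. Hence no nonempty submultiset sums to zero.

In particular, the multiset contains no two opposite vectors and no three alternate vectors of the list. It is therefore supported on three consecutive vectors. One of the forms $\pm(u+v)$, $\pm(2u-v)$, $\pm(2v-u)$ takes the values $1,2,1$ on them.

The sum of the multiset is the negative of the combined shift of the hosts, so it lies in $[-1,2]^2$. Each of the six forms is at most $5$ on this square. Thus at most five arcs other than the hosts differ from $s$. □

**Theorem 6.** For rational data and arbitrary rational budgets, the shortest path case of (1) can be solved in polynomial time.

*Proof.* By Theorem 3, we may assume $\alpha,\beta>0$. Extend $R$ to walks by treating repeated arcs as separate copies. Costs are nonnegative, so deleting cycles does not increase $R$. It suffices to find a walk whose value is at most that of an optimal path.

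Enumerate all triples consisting of:

- one of the $O(m^2)$ vertices $\theta$ used for form 1 in Section 3.2;
- a set $Y$ of at most $224$ arcs;
- a zero state $s_i$ for each $i\in Y$.

Call a zero state $\sigma$ of an arc $e$ *dominated* if, for every $z\in\{0,\alpha,1\}\times\{0,\beta,1\}$ other than $\sigma$, at least seven arcs $i\in Y$ have $s_i=\sigma$ and $r_i(z)\le r_e(z)$.

The *class* of the triple consists of the labeled origin–destination walks with three properties:

1. Each $i\in Y$ has exactly one marked copy, labeled $s_i$.
2. Every unmarked copy is labeled with a dominated zero state.
3. The labels sum to $(g,h)$.

For a walk in the class, Lemma 8 gives a minimizer in (2) that departs from the labels on at most seven copies. If one of these is unmarked, its change can be transferred to an unchanged marked copy with the same label. This preserves the total and does not increase the reduced cost. So the minimum in (2) is attained by changing marked copies only, and it is the same for all walks in the class.

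By (2), minimizing $R$ over the class amounts to minimizing $\sum_eL_e(\theta)$. This is a shortest path problem with nonnegative costs in an expanded network. Its nodes record the current node, the subset of $Y$ already marked, and the sum of the labels so far. There are $O(m^2)$ such nodes for each original node. The robust cost of the resulting walk is obtained from (2) by enumerating the patterns on $Y$.

It remains to show that an optimal path $X$ belongs to some class. Apply the vertex argument of Theorem 3 to $X$ with the integer budgets $(g,h)$. It gives a vertex $\theta$ at which a worst-case binary pattern $s$, of total $(g,h)$, consists of zero states.

For each of the $4\cdot8$ pairs $(\sigma,z)$, put into $Y$ the seven arcs of $X$ with label $\sigma$ and smallest $r_e(z)$, or all such arcs if there are fewer. Then $|Y|\le224$, and every other arc of $X$ has a dominated label. So $X$ belongs to this class, and the best walk over all classes yields an optimal path. □

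This method examines $O(m^{226})$ classes. It settles polynomial solvability, but it is not a practical algorithm.

## 6 Conclusions

In the model with two multiplicative cost coefficients, the fractional parts of the budgets determine how much a nominal solver can achieve. A polynomial black-box reduction exists exactly when $\Gamma_u$, $\Gamma_v$ or $\Gamma_u+\Gamma_v$ is an integer, and the enumeration in Section 3 has the optimal order in each such case. For all other fractional parts, three arcs suffice to encode an exact counting constraint, which a nominal solver cannot handle efficiently in general. Shortest paths remain polynomially solvable because counts can be stored in an expanded network. Whether they admit an algorithm of low degree in case (d) remains open.
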